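# On Critical Energy of Power Networks: A Two-Group Formula and a Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical energy of a power network is the least energy with which it can reach another equilibrium or slip a pole. This paper determines it, up to absolute constants, for every lossless network whose line angles are below 90°. It is the minimum, over adjacent groups of buses, of their effective conductance times the squared cosine of an effective angle. The constants do not depend on size, topology, line parameters or loading. Node-to-node conductances and cutsets can both miss this value by a power of the network size. As a consequence, explicit convex constraints on effective conductances are necessary and sufficient, up to constants, for a prescribed critical energy under a fixed parameter tolerance. Only polynomially many of them need to be checked. Finally, for any fixed small-disturbance margin, a polynomial-time algorithm returns a certified lower bound on the critical energy that is tight within a factor $1+\varepsilon$, up to a change of $\varepsilon$ radians in the operating point.

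## I. Introduction

Direct methods certify transient stability by comparing the energy of a disturbed system with a critical value [1], [2]. That value is a mountain-pass level of a nonconvex function of all bus angles. Two practical questions are which feature of the network sets it, and how to compute it without searching through the unstable equilibrium points (UEPs).

Operating experience suggests that the answer involves two groups of machines swinging apart. This picture underlies the extended equal area criterion [3] and the cutset indices [1], [4]. Song, Hill and Liu [5] measured the coupling of two groups by a set-to-set effective conductance and proved that its sign decides small-disturbance stability. They also argued, from a coherency approximation and a six-bus example, that its size governs transient stability. They then added a lower bound on it to an optimal power flow (OPF) model. It remained open whether such constraints guarantee anything, which groups to constrain, and what thresholds to use.

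The rigorous computational methods give one-sided bounds. They include Lyapunov functions found by semidefinite programming [6] and convex programs on a region where the potential is convex [7]. Recently Chertkov [8] computed the exact barrier of the region with all line angles at most 90°. That barrier can be smaller than the critical energy by an unbounded factor (Section V). Two-sided estimates by set-to-set conductances are known for the Laplacian spectral gap [9], [10]. They are also known for Sobolev inequalities with a nonnegative measure on pairs of points, by a theorem of Maz'ya [11], which is the closest mathematical precedent for this work. Line flows, however, have directions, and their effects can cancel.

This paper makes three contributions.

1) The critical energy is shown to equal a two-group index within absolute constants (Theorem 1). The main step is a conductance criterion for cubic forms whose coefficients have arbitrary signs.

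2) Constraints of the type proposed in [5], with explicit thresholds, are shown to be necessary and sufficient up to constants (Theorem 2). The groups that must be checked are level sets of the angle responses to unit transfers across lines (Theorem 3).

3) A polynomial-time approximation scheme for the critical energy is given (Theorem 4). It also covers stable operating points with line angles above 90°. We know of no earlier scheme of this kind for general networks.

Section II sets up the problem. Section III gives the characterization and Section IV the algorithms. Section V contains examples and Section VI concludes. The longer proofs are in the Appendix.

## II. Background and problem setup

### A. Preliminaries and notations

Consider a connected graph with $n$ buses and $l$ lines. Each line $e=(i,j)$ has an arbitrary orientation, and $x_e=x_i-x_j$ for $x\in\mathbb R^n$. Scalar functions act on vectors entrywise. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

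Let $L$ be the Laplacian with weights $w_e$, assumed positive semi-definite with only one zero eigenvalue. On vectors modulo constants, put
$$\langle x,y\rangle=x^TLy,\qquad \|x\|^2=\sum_e w_ex_e^2 .$$
The *effective conductance* of disjoint nonempty sets of buses $A,B$ is
$$g(A,B)=\min\{\|h\|^2:\ h=1\text{ on }A,\ h=0\text{ on }B\}.\tag{1}$$
This is the variational form of the Schur complement definition in [5]. The minimizer is called the *potential* of $(A,B)$. It takes values in $[0,1]$ if all weights are positive. The sets are *adjacent* if a line joins them.

The *dipole* of $e=(i,j)$ is $v^e=L^\dagger(\mathbf e_i-\mathbf e_j)$. It satisfies $\langle x,v^e\rangle=x_e$ and $\|v^e\|^{-2}=g(\{i\},\{j\})$. With $g_{\min}=\min_e\|v^e\|^{-2}$ we get
$$|x_e|\le\|x\|/\sqrt{g_{\min}}.\tag{2}$$
In particular, $g(A,B)\ge g_{\min}$ for adjacent sets.

Three classical results will be used.

**Lemma 1** (Banach [12]). A symmetric trilinear form $T$ on a Euclidean space satisfies $\max|T(x,y,z)|=\max T(x,x,x)$, both maxima being over unit vectors.

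**Lemma 2** (Bernstein [13, Ch. 11]). If $f$ is entire of exponential type at most $\sigma$ and $|f|\le C$ on $\mathbb R$, then $|f''|\le\sigma^2C$ on $\mathbb R$.

**Lemma 3** (Maurey [14]). Given vectors of norm at most $M$ in a Euclidean space, every point of their convex hull is within $M/\sqrt k$ of an average of $k$ of them, repetitions allowed.

### B. Critical energy: a brief review

We use the lossless structure-preserving model [1], [5],
$$M_i\ddot\theta_i+D_i\dot\theta_i=P_i-\sum_jb_{ij}\sin(\theta_i-\theta_j).$$
Here $M_i\ge0$, $D_i>0$ and $\sum_iP_i=0$. The constant $b_e>0$ is the susceptance magnitude of line $e$ times its two voltage magnitudes.

An *operating point* is an equilibrium $\theta^*$ with line angles $\theta_e^*\in(-\pi,\pi)$ such that the weights $w_e=b_e\cos\theta_e^*$ give a Laplacian as in Section II-A. This condition on $L$ is small-disturbance stability [5]. The line flows are $p_{ij}=-p_{ji}=b_{ij}\sin\theta^*_{ij}$. The potential energy of a deviation $x=\theta-\theta^*$ is $U=Q-N$, where
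$$Q(x)=\sum_ew_e(1-\cos x_e),\qquad N(x)=\sum_ep_e(x_e-\sin x_e).$$

**Definition 1 (Critical Energy).** Let $Z$ consist of the nonzero critical points of $U$ and the *slip points*, where $|\theta_e^*+x_e|\ge\pi$ for some line. The critical energy $E_{\rm cr}$ is the infimum, over paths from $0$ to $Z$, of the maximum of $U$ along the path.

Thus $E_{\rm cr}$ is the closest-UEP level, capped at the level where a line can slip a pole. It is positive and finite.

Let $\Omega$ be the component of $\{U<E_{\rm cr}\}$ containing $0$. It avoids $Z$, so it is bounded and $0$ is its only critical point. Also $U=E_{\rm cr}$ on its boundary. Hence $U\ge0$ on $\Omega$, and the negative gradient flow of $U$ from any point of $\Omega$ converges to $0$.

The total energy $U+\frac12\sum M_i\dot\theta_i^2$ has derivative $-\sum D_i\dot\theta_i^2$. By LaSalle's principle, every state with $x\in\Omega$ and total energy below $E_{\rm cr}$ returns to $\theta^*$ without a slip. No higher level has this property, because its component meets $Z$.

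## III. Interpreting critical energy by effective conductance

In this section and Section IV-A we assume $|\theta_e^*|<\pi/2$ for all lines, so that all weights are positive. No uniform gap from $\pi/2$ is required.

### A. Effective angle and the two-group formula

**Definition 2 (Effective Angle).** For adjacent $A,B$, define $\varphi(A,B)\in[0,\pi/2)$ by
$$\tan\varphi(A,B)=\max_{a,c}\frac{\left|\sum_{i\in A,\,j\in B}p_{ij}a_ic_j\right|}{\|a\|\,\|c\|},$$
where $a,c\neq0$ vanish outside $A$ and $B$, respectively. The *two-group index* is
$$\Gamma=\min_{A,B\ \rm adjacent}\ g(A,B)\cos^2\varphi(A,B).$$

Equivalently, $\tan\varphi$ is the largest singular value of $L_{AA}^{-1/2}F_{AB}L_{BB}^{-1/2}$, where $F=[p_{ij}]$ and subscripts denote submatrices.

Let $b(A,B)$ be the sum of $b_e$ over the lines joining $A$ and $B$. Define
$$T(x,y,z)=\sum_ep_ex_ey_ez_e,\qquad K=\max_{\|x\|=1}T(x,x,x),$$
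$$\tau=\max_{A,B}\frac{\tan\varphi(A,B)}{g(A,B)^{1/2}},\qquad \kappa=\max_{A,B}\frac{b(A,B)}{g(A,B)^{3/2}},$$
with $A,B$ adjacent. We set $K^{-2}=\infty$ if $K=0$.

**Lemma 4.** $\frac13\min\{g_{\min},K^{-2}\}\le E_{\rm cr}\le\min\{\pi^2g_{\min},\,180K^{-2}\}$.

**Lemma 5.**

(a) $\tau\le K\le31.4\,\tau$.

(b) $\sum_eb_e|x_e|^3\le16\kappa\|x\|^3$ for all $x$. In particular, $K\le16\kappa$.

Both lemmas are proved in Appendix A. Part (b) is a graph version of [11, Theorem 4]. Part (a) accounts for cancellation between flows.

**Theorem 1 (Critical Energy & Effective Conductance).** For every network and every operating point with all line angles below $\pi/2$ in magnitude,
$$\Gamma/3000\ \le\ E_{\rm cr}\ \le\ 190\,\Gamma .$$

*Proof.* Since $1/\Gamma=\max_{A,B}(1+\tan^2\varphi)/g$, we have
$$\max\{g_{\min}^{-1},\tau^2\}\le1/\Gamma\le g_{\min}^{-1}+\tau^2 .$$
Lemma 5(a) gives $K^2\le1000\tau^2$, so $E_{\rm cr}\ge\Gamma/3000$ by Lemma 4. The same lemmas give $1/\Gamma\le g_{\min}^{-1}+K^2\le(\pi^2+180)/E_{\rm cr}$. ∎

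**Remark 1.** For two buses, $\varphi=|\theta^*_e|$ and $\Gamma=b_e\cos^3\theta_e^*$. The equal area criterion gives $E_{\rm cr}=2\Gamma$ at zero load, and $E_{\rm cr}/\Gamma\to2/3$ at the transfer limit. Theorem 1 extends this law to all networks. It does not assume that the groups are coherent.

**Remark 2.** By the Cauchy–Schwarz inequality, $\varphi(A,B)$ is at most the largest angle of a line joining $A$ and $B$. So if all angles stay a fixed distance from $\pi/2$, the theorem reduces to the elementary fact that $E_{\rm cr}$ is comparable to $g_{\min}$. Groups of buses become necessary under heavy loading, as Example 3 shows.

### B. Transient stability constraints

Cancellation between flows can depend on exact parameter values, which is undesirable in dispatch. For a tolerance $0<\rho\le1/2$, let $E_\rho$ be the infimum of $E_{\rm cr}$ over all parameters $b'$ with $|b_e'-b_e|\le\rho b_e$. The angles $\theta^*$ are held fixed and the injections follow from the power flow equations. Define
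$$\widehat\Gamma=\min_{A,B\ \rm adjacent}\min\left\{g(A,B),\frac{g(A,B)^3}{b(A,B)^2}\right\}=\min\{g_{\min},\kappa^{-2}\}.\tag{3}$$
Then $\widehat\Gamma\ge E$ means exactly that
$$g(A,B)\ \ge\ \max\{E,\ E^{1/3}b(A,B)^{2/3}\}\quad\text{for all adjacent }A,B.\tag{4}$$

**Theorem 2 (Necessity & Sufficiency of Conductance Constraints).** We have $E_{\rm cr}\ge\widehat\Gamma/768$, and
$$\widehat\Gamma/13824\ \le\ E_\rho\ \le\ 2430\,\rho^{-2}\,\widehat\Gamma .$$

*Proof.* The first bound follows from Lemmas 4 and 5(b). A permitted change of parameters multiplies each $g(A,B)$ by at least $1/2$ and each $b(A,B)$ by at most $3/2$. It therefore lowers $\widehat\Gamma$ by a factor of at most 18, which gives the lower bound on $E_\rho$.

Let $(A,B)$ attain (3), and write $g=g(A,B)$ and $b=b(A,B)$. If $b\le2g$, then $E_\rho\le E_{\rm cr}\le\pi^2g\le4\pi^2\widehat\Gamma$.

Suppose $b>2g$, so that $\widehat\Gamma=g^3/b^2$. The lines joining $A$ and $B$ have total weight at most $g$, by (1). Since $|p_e|\ge b_e-w_e$, their flow magnitudes sum to at least $b/2$. Let $h$ be the potential of $(A,B)$. Choose $s=\pm1$ with $sT(h,h,h)\ge0$, and set
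$$b'_e=b_e\bigl(1+s\rho\,\mathrm{sgn}(p_eh_e)\bigr).$$
In the new network $sT'(h,h,h)\ge\rho b/2$, and $h$ has squared norm at most $3g/2$. So $K'^2\ge\rho^2b^2/(13.5g^3)$, and Lemma 4 completes the proof. ∎

**Remark 3.** The right side of (4) does not depend on the dispatch, and the left side is concave in $w$ by (1). Each inequality in (4) is thus a convex constraint of exactly the form used in the OPF relaxation of [5]. Theorem 2 supplies the thresholds and the guarantee $E_{\rm cr}\ge E/768$.

## IV. Computing critical energy in polynomial time

### A. Screening of bus groups

There are exponentially many pairs in (3). Call $(A,B)$ a *level pair* if
$$A=\{i:v^e_i\ge t\},\qquad B=\{i:v^e_i\le s\}$$
for some line $e$ and some $s<t$. There are at most $ln^2$ level pairs, and each conductance takes one linear solve. Let $\widehat\Gamma_{\rm lev}$ be the minimum in (3) restricted to adjacent level pairs.

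**Theorem 3 (Level Pairs Suffice).** There is an absolute constant $C$ such that $\widehat\Gamma\le\widehat\Gamma_{\rm lev}\le C\,\widehat\Gamma$.

*Proof.* See Appendix B. ∎

**Remark 4.** By Theorems 2 and 3, $E_\rho$ can be estimated within a factor $O(\rho^{-2})$ in polynomial time, uniformly in the loading. The proof shows that two groups attaining $\kappa$ are automatically coherent in a statistical sense. Under a unit transfer across any line, the angle responses at each group's ends of the tie lines concentrate in a window of width $O(1/g(A,B))$. Level sets of Green functions were related to ordinary Sobolev inequalities by Carron [15].

### B. An approximation scheme

We now allow negative weights. Let $L_0$ be the Laplacian with weights $b_e$.

**Definition 3 (Margin).** An operating point has margin $\eta\in(0,1]$ if $L\succeq\eta L_0$ and $|\theta_e^*|\le\pi-\eta$ for all lines.

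Every operating point has some positive margin. If all $|\theta_e^*|\le\gamma<\pi/2$, then $\eta=\cos\gamma$ is a margin.

**Theorem 4 (Approximation Scheme).** Given an operating point $\theta^*$ with margin $\eta$, and $\varepsilon\in(0,1)$, a deterministic algorithm computes a number $\widehat E$ such that:

(a) $\widehat E\le E_{\rm cr}(\theta^*)$.

(b) $E_{\rm cr}(\theta')\le(1+\varepsilon)\widehat E$ for some operating point $\theta'$ with the same parameters $b_e$, possibly different injections, and $|\theta'_e-\theta^*_e|\le\varepsilon$ on every line.

It uses $(2l)^{\mathrm{poly}(1/(\varepsilon\eta))}$ arithmetic operations, comparisons and evaluations of sine and cosine.

*Proof.* See Appendix C. ∎

**Remark 5.** Statement (a) is an exact certificate for the given operating point. By (b), no lower bound on the critical energy that remains valid under angle errors of $\varepsilon$ radians can exceed $(1+\varepsilon)\widehat E$. The perturbation accounts for points that are almost equilibria, which a small change of injections turns into true ones. The algorithm rests on the fact that an escape path can be replaced by one whose vertices are combinations of a bounded number of dipoles. Lemma 3 was used in a related way for Nash equilibria by Barman [16].

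## V. Illustrative examples

All estimates of $E_{\rm cr}$ below follow from Lemma 4.

**Example 1 (Cutsets overestimate).** Take an unloaded ring of $n$ buses, with $b_e=1$ on one line and $b_e=\sqrt n$ on the others. Every cutset has weight above $\sqrt n$. But $g_{\min}\asymp1$ and $K=0$, so $E_{\rm cr}\asymp1$.

**Example 2 (The convex region underestimates).** Take a triangle with $b_e=1$ and bus angles $0,\gamma/2,\gamma$, and let $\gamma\uparrow\pi/2$. Two lines keep weight at least $1/\sqrt2$, so $E_{\rm cr}\asymp1$. The barrier of the 90° region used in [8] tends to zero, because $\theta^*$ approaches its boundary.

**Example 3 (Node-to-node conductances do not suffice).** Take three areas of $k$ buses each, at angles $0,\gamma/2,\gamma$, where $\cos\gamma=k^{-1/2}$. Each area is a complete graph with $b_e=1/k$. Join corresponding buses of areas 1 and 3 with $b_e=1$. Join corresponding buses of the other two pairs of areas with $b_e=\beta$, where $k^{-1/2}\le\beta\le k^{-1/3}$.

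Write $x=m+z$, with $m$ constant on each area and $z$ of mean zero on each area. The two parts are orthogonal. As $k\to\infty$,
$$\|z\|^2=(1+o(1))\sum_iz_i^2,\qquad \|m\|^2\asymp k\beta(\max m-\min m)^2 .$$
Hence every node-to-node effective conductance tends to $1/2$. Also
$$|T(x,x,x)|=O\bigl(\|z\|^3+k(\max m-\min m)^3\bigr).$$
This gives $K=O((k\beta^3)^{-1/2})$, and the indicator of area 3 attains that order. Therefore $E_{\rm cr}\asymp k\beta^3$.

The two extreme values of $\beta$ give networks with the same graph, the same angles and asymptotically the same node-to-node conductances. Their critical energies differ by a factor of order $\sqrt k$.

**Example 4 (Flow directions matter).** Take a six-bus ring with angles $0,\gamma/2,\gamma,0,\gamma/2,\gamma$, where $\gamma<\pi/2$. Give the two lines spanning $\gamma$ the value $b_e=1$, and let $b_e\to\infty$ on the other four. The cubic terms of the two weak lines cancel in the limit, so $K\to0$ and $E_{\rm cr}\asymp\cos\gamma$. However, $\widehat\Gamma\le2\cos^3\gamma$. Thus $\widehat\Gamma$ cannot replace $\Gamma$ in Theorem 1, and the tolerance in Theorem 2 is needed.

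## VI. Conclusion and future direction

The effective conductance between two groups of buses, corrected by their effective angle, determines the critical energy up to absolute constants. This gives a rigorous basis to conductance constraints in dispatch, and a polynomial family of groups suffices to check them. For a fixed margin, the critical energy can also be approximated to any accuracy in polynomial time, in the sense of Theorem 4.

The constants and the running-time exponent are large, especially in Theorems 3 and 4, and must be reduced before operational use. The results concern the worst disturbance direction in a lossless model with fixed voltages. It remains open whether $\Gamma$ itself can be approximated within an absolute constant in polynomial time.

## Appendix

### A. Proofs in Section III

**Proof of Lemma 4.** Fix $x$ and $t\in\mathbb R$, and put $c=\cos(tx)$ and $s=\sin(tx)$. Then $c_e^2+s_e^2=2-2\cos(tx_e)\le t^2x_e^2$, so $\|c\|^2+\|s\|^2\le t^2\|x\|^2$. By Lemma 1,
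$$\Bigl|\sum_ep_ex_e(1-\cos tx_e)\Bigr|=\tfrac12|T(x,c,c)+T(x,s,s)|\le\tfrac12Kt^2\|x\|^3.\tag{5}$$
The sum on the left is $\frac{d}{dt}N(tx)$.

1) *Lower bound.* Let $G=\min\{g_{\min},K^{-2}\}$ and $\|x\|^2=G$. By (2), $|x_e|\le1$. So $tx$ is not a slip point for $0\le t\le4/3$, since $4/3<\pi/2$. From $u\sin u\ge u^2-u^4/6$ and (5),
$$\frac d{dt}U(tx)\ge G\Bigl(t-\frac{t^3}6-\frac{t^2}2\Bigr)>0\qquad(0<t\le4/3).$$
Hence the ball of radius $\frac43\sqrt G$ avoids $Z$. Integrating gives $U\ge\frac{88}{243}G>G/3$ on its boundary.

2) *Upper bounds.* Let $r=\sqrt{E_{\rm cr}}$ and $\|x\|=1$. As long as both $\pm tx$ lie in $\Omega$, the values $U(\pm tx)$ are nonnegative and have sum $2Q(tx)\le t^2$. So neither can reach $E_{\rm cr}$ while $t<r$. Thus $\pm tx\in\Omega$ for all $0\le t<r$. These points do not slip and have $U\ge0$, so
$$r|x_e|\le\pi,\qquad N(tx)\le t^2/2\quad(0\le t<r).\tag{6}$$
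Taking $x$ to be the normalized dipole of largest norm gives $r^2\le\pi^2g_{\min}$.

Now choose a unit vector $x$ with $T(x,x,x)=K$, and set
$$f(t)=t^{-2}\sum_ep_ex_e(1-\cos tx_e).$$
This is an even entire function with $f(0)=K/2$. Its exponential type is at most $\pi/r$ by (6), and $|f|\le K/2$ on $\mathbb R$ by (5). Lemma 2 gives $f(t)\ge\frac K2\bigl(1-\frac{\pi^2t^2}{2r^2}\bigr)$. Therefore
$$N(tx)=\int_0^tu^2f(u)\,du\ge\frac{Kt^3}6\Bigl(1-\frac{3\pi^2t^2}{10r^2}\Bigr).$$
At $t=r/3$, (6) yields $Kr\le9/(1-\pi^2/30)<\sqrt{180}$. ∎

**Proof of Lemma 5.**

1) *The bound $\tau\le K$.* Let $h$ be the potential of $(A,B)$, and let $a,c$ be as in Definition 2. Only lines joining $A$ and $B$ can have $a_ec_e\ne0$. So $T(h,a,c)=-\sum_{i\in A,j\in B}p_{ij}a_ic_j$, and Lemma 1 gives $\tan\varphi\le K\sqrt{g(A,B)}$.

2) *Distribution of energy over levels.* Fix $x$. Let $J_e$ be the interval between the values of $x$ at the ends of $e$. Let $\nu$ be the measure on $\mathbb R$ with density $\sum_ew_e|x_e|\mathbf 1_{J_e}$. Its total mass is $\|x\|^2$. For Lipschitz $\psi$, the Cauchy–Schwarz inequality on each $J_e$ gives
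$$\|\psi(x)\|^2\le\int(\psi')^2\,d\nu.\tag{7}$$
For $t\in\mathbb R$, $\lambda>0$ and $k=1,2,3$, let $\nu_k=\nu[t+(k-1)\lambda,\,t+k\lambda]$. We claim that
$$\int_0^\infty\!\!\int_{\mathbb R}\sqrt{\nu_1\nu_2\nu_3}\ \frac{dt\,d\lambda}{\lambda^2}\le\frac{\ln3}{\sqrt3-1}\,\|x\|^3.\tag{8}$$

Put $\mu=\sqrt3-1$, so that $2\mu+\mu^2=2$. For $a,b,c\ge0$, with cyclic sums, $abc(a+b+c)\le\sum b^2c^2$. This implies $\sum(a^2+\mu bc)^2\le(\sum a^2)^2$. By Cauchy–Schwarz,
$$\sum a^3+3\mu abc=\sum a(a^2+\mu bc)\le\Bigl(\sum a^2\Bigr)^{3/2}.\tag{9}$$
Define $I(\lambda)=\lambda^{-1}\int\nu[t,t+\lambda]^{3/2}dt$. Then $0\le I\le\|x\|^3$, because $\int\nu[t,t+\lambda]\,dt=\lambda\|x\|^2$. By (9),
$$I(3\lambda)-I(\lambda)=\frac1{3\lambda}\int\Bigl[\bigl(\textstyle\sum_k\nu_k\bigr)^{3/2}-\sum_k\nu_k^{3/2}\Bigr]dt\ \ge\ \displaystyle\frac\mu\lambda\int\sqrt{\nu_1\nu_2\nu_3}\,dt .$$
Integrate against $d\lambda/\lambda$ over $[\lambda_0,\lambda_1]$. The left side telescopes to at most $\int_{\lambda_1}^{3\lambda_1}I\,d\lambda/\lambda\le\|x\|^3\ln3$. Letting $\lambda_0\to0$ and $\lambda_1\to\infty$ proves (8).

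3) *Decomposition of the cubic form.* Let $y^k$ be the vector $(x-t)/\lambda-(k-1)$ clipped entrywise to $[0,1]$. By (7), $\|y^k\|^2\le\nu_k/\lambda^2$.

Orient every line so that $x_e\ge0$. If $y^1_ey^3_e\ne0$, then $x_i>t+2\lambda$ and $x_j<t+\lambda$. It follows that
$$y_e^1y_e^2y_e^3=y_i^3(1-y_j^1)=\int_0^1\!\!\int_0^1\mathbf 1\{x_i>t+(2+u)\lambda,\ x_j<t+(1-v)\lambda\}\,du\,dv,$$
where all three expressions vanish in the remaining cases. Integrating the indicator over $t$ gives $(x_e-(1+u+v)\lambda)_+$. Integrating next against $\lambda\,d\lambda$ gives $x_e^3/(6(1+u+v)^2)$. Finally, $\int_0^1\int_0^1(1+u+v)^{-2}du\,dv=\ln\frac43$. Multiplying by $p_e$ and summing over lines, we obtain the exact identity
$$T(x,x,x)=\frac6{\ln(4/3)}\int_0^\infty\!\!\int_{\mathbb R}T(y^1,y^2,y^3)\,\lambda\,dt\,d\lambda.\tag{10}$$

Let $A=\{x\ge t+2\lambda\}$ and $B=\{x\le t+\lambda\}$. The vector $y^3$ vanishes outside $A$, and $1-y^1$ vanishes outside $B$. Moreover,
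$$T(y^1,y^2,y^3)=\sum_{i\in A,\,j\in B}p_{ij}y_i^3(1-y^1_j).$$
This is zero unless $A$ and $B$ are adjacent. In that case $y^2$ is admissible in (1), so $g(A,B)\le\|y^2\|^2$. Hence
$$|T(y^1,y^2,y^3)|\le\tau\|y^1\|\|y^2\|\|y^3\|\le\tau\lambda^{-3}\sqrt{\nu_1\nu_2\nu_3}.$$
By (8) and (10), $K\le\dfrac{6\ln3}{(\sqrt3-1)\ln(4/3)}\,\tau\le31.4\,\tau$.

4) *Part (b).* Now let $A=\{x\ge t+3\lambda\}$ and $B=\{x\le t\}$. Since $\int_0^\infty(x_e-3\lambda)_+\lambda\,d\lambda=x_e^3/54$,
$$\sum_eb_e|x_e|^3=54\int_0^\infty\!\!\int_{\mathbb R}b(A,B)\,\lambda\,dt\,d\lambda .$$
If $A$ and $B$ are adjacent, then all $\nu_k>0$. Apply (7) to the convex combination of the $y^k$ with coefficients proportional to $1/\nu_k$. This gives
$$g(A,B)\le\frac1{\lambda^2\sum_k\nu_k^{-1}}\le\frac{(\nu_1\nu_2\nu_3)^{1/3}}{3\lambda^2}.$$
So $b(A,B)\le3^{-3/2}\kappa\lambda^{-3}\sqrt{\nu_1\nu_2\nu_3}$. Now (8) gives (b), since $54\cdot3^{-3/2}\ln3/(\sqrt3-1)<16$. ∎

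### B. Proofs in Section IV-A

**Proof of Theorem 3.** The first inequality is immediate. For a dipole $v$, the density of its measure $\nu$ at almost every $t$ equals $\mathbf 1_{\{v>t\}}^TLv\le1$. So (7) gives
$$\|\psi(v)\|^2\le\int\psi'(t)^2dt.\tag{11}$$
In particular, a level pair with thresholds $s<t$ has conductance at most $1/(t-s)$. Take the dipole of largest norm, with its values at the two ends of its line as thresholds. This shows that $\widehat\Gamma_{\rm lev}\le g_{\min}$.

It remains to show that $\widehat\Gamma_{\rm lev}\le C\kappa^{-2}$. Let $(A,B)$ attain $\kappa$, with potential $h$. Scale all $b_e$ so that $g(A,B)=1$. Then $b(A,B)=\kappa$. Choose a random line from $A$ to $B$, with probabilities $\pi_e=b_e/\kappa$. For a fixed dipole $v$, let $X$ and $Y$ be its values at the $A$-end and the $B$-end of this line.

1) *A splitting inequality.* This step uses strict subadditivity, as in the concentration-compactness method [17]. Fix $s\in\mathbb R$ and $\lambda>0$. Let $\chi$ be $(v-s)/\lambda$ clipped to $[-1,1]$, and let $y=\max\{-h,\min\{\chi,h\}\}$. Then $|y_e|\le\max\{|h_e|,|\chi_e|\}$. By (11), the positive and negative parts of $y$ satisfy
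$$\|y_+\|^2+\|y_-\|^2\le\|y\|^2\le1+2/\lambda .$$
The vector $y_+$ is $1$ on $A_+=A\cap\{v\ge s+\lambda\}$ and $0$ on $B$. By the definition of $\kappa$,
$$\Pr(X\ge s+\lambda)=b(A_+,B)/\kappa\le\|y_+\|^3 .$$
The same argument applies to $y_-$. Therefore
$$\Pr(X\ge s+\lambda)^{2/3}+\Pr(X\le s-\lambda)^{2/3}\le1+2/\lambda.\tag{12}$$

2) *Concentration.* Let $m$ be a median of $X$, and let $q(t)=\Pr(X>m+t)$. Taking $s=m+3t/2$ and $\lambda=t/2$ in (12) gives
$$q(2t)\le(q(t)+4/t)^{3/2}.$$
Starting from $q(400)\le1/2$, four applications give $q(6400)<1/27$. Since $1/27+1/1600<1/18$, induction then gives
$$q(6400\cdot2^k)\le2^{-3k/2}/27\qquad(k\ge0).$$
The same bound holds for the lower tail of $X$. Exchanging $A$ and $B$, it holds for both tails of $Y$ about a median $m'$. So there is an absolute constant $C_0$ such that each of these four tail functions is at most $1/4$ at $C_0$ and has integral at most $1/8$ over $[C_0,\infty)$.

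3) *Choice of the level pair.* The vector $u=\sum_e\pi_ev^e$ satisfies $\langle u,h\rangle=1$, and $\|h\|=1$. Hence $\sum_e\pi_e\langle v^e,u\rangle=\|u\|^2\ge1$. So some dipole $v$ has $\mathbb E(X-Y)=\langle v,u\rangle\ge1$.

For this dipole, put $G(s)=\Pr(Y\le s,\ X\ge s+\frac12)$. Then $\int G=\mathbb E(X-Y-\frac12)_+\ge\frac12$. The ranges $s>m+C_0$ and $s<m'-C_0$ each contribute at most $1/8$ to this integral. There are two cases.

- If $m-m'\le2C_0+1$, the remaining range has length at most $4C_0+1$. So $G(s)\ge1/(16C_0+4)$ for some $s$.
- Otherwise, $G(m'+C_0)\ge1-\Pr(Y>m'+C_0)-\Pr(X<m-C_0)\ge1/2$.

In either case, some level pair $A'=\{v\ge s+\frac12\}$, $B'=\{v\le s\}$ has $b(A',B')\ge\kappa/(16C_0+4)$ and $g(A',B')\le2$. The theorem follows with $C=8(16C_0+4)^2$. ∎

### C. Proofs in Section IV-B

**Proof of Theorem 4.** Scale all $b_e$ so that $g_{\min}=1$. Then $|x_e|\le\|x\|$ and $\sum_eb_ex_e^2\le\|x\|^2/\eta$. The set $\mathcal C=\mathrm{conv}\{\pm v^e\}$ lies in the unit ball. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$.

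1) *Basic estimates.* The Hessian of $U$ lies between $-L_0$ and $L_0$. So $\nabla U$ is $\eta^{-1}$-Lipschitz, and $|U(x)|\le\|x\|^2/(2\eta)$.

Put $H(x)=\frac12\|x\|^2-U(x)$. Then $H(x)\le\|x\|^2/\eta$, and by Taylor's formula
$$\nabla H(x)=\sum_eb_e\bigl[\sin\theta_e^*+x_e\cos\theta_e^*-\sin(\theta_e^*+x_e)\bigr]v^e\ \in\ \frac{\|x\|^2}{2\eta}\,\mathcal C.\tag{13}$$
A critical point satisfies $x=\nabla H(x)$, so a nonzero one has norm at least $2\eta$. Slip points have norm at least $\eta$. For $\|x\|\le\eta$, (13) gives $\langle\nabla U(x),x\rangle\ge\|x\|^2/2$, and hence $U(x)\ge\|x\|^2/4$. For a unit dipole $v^e$, one of $\pm\pi v^e$ is a slip point. Together these facts give
$$\eta^2/4\le E_{\rm cr}\le\pi^2/(2\eta).\tag{14}$$

Set $\alpha=\varepsilon\eta^2/20$ and $r_0=8/(\varepsilon\eta^2)$. Let $J$ be the least integer with $(8/7)^J>7/(\eta\alpha)$, and let $R=2^Jr_0$. Then $R$ is polynomially bounded in $1/(\varepsilon\eta)$. Call an operating point *nearby* if it has the same $b_e$ and its line angles are within $\varepsilon$ of those of $\theta^*$.

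2) *Approximate equilibria.* We claim the following. Suppose a path from $0$ to $z$ stays in the ball of radius $r$ and has $U\le E$. Suppose also that $\|z\|\ge\eta$ and that $u=\nabla U(z)$ satisfies $\|u\|\le\varepsilon\eta/8$. Then some nearby $\theta'$ has
$$E_{\rm cr}(\theta')\le E+2r\|u\|.\tag{15}$$

Change the injections by $Lu$. The potential becomes $U'=U-\langle u,\cdot\rangle$, and $z$ becomes a critical point. Let $x'$ minimize $U'$ on the ball of radius $\eta$. On that ball $U'(x)\ge\|x\|^2/4-\|u\|\|x\|$. Hence $\|x'\|\le4\|u\|\le\varepsilon\eta/2$ and $U'(x')\ge-\|u\|^2$.

On the ball of radius $\eta/2$, the Hessian is at least $L-\frac\eta2L_0\succeq\frac12L$. So $\theta'=\theta^*+x'$ is a nearby operating point, and by convexity $U'\le0$ on the segment from $x'$ to $0$. On the given path, $U'\le E+r\|u\|$. Since $z\ne x'$, we get $E_{\rm cr}(\theta')\le E+r\|u\|+\|u\|^2$. This implies (15).

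3) *Long paths of low energy.* We claim the following. If a path from $0$ reaches norm $R$ with $U\le E$, and $E+\alpha\le7/\eta$, then some nearby $\theta'$ has $E_{\rm cr}(\theta')\le E+\alpha$.

We may assume $E+\alpha<E_{\rm cr}$, since otherwise $\theta'=\theta^*$ works. Let $m(r)$ be the infimum of $\max U$ over paths from $0$ to the sphere of radius $r$. For $r\le R$, the number $d(r)=E+\alpha-m(r)$ lies in $[\alpha,7/\eta]$. By the choice of $J$, some $r\in\{r_0,2r_0,\dots,R/2\}$ has $d(r)<\frac87d(2r)$. With $\Delta=d(2r)/7$, this says that $m(2r)<m(r)+\Delta$.

Take a path with $U<m(r)+\Delta$, stopped when its norm first reaches $2r$. It lies in $\Omega$. From its end, follow the negative gradient flow for arclength $r$, which is possible because the flow converges to $0$.

This arc lies in $r\le\|x\|\le3r$. On it $U\ge m(r)$, because the rest of the flow leads to $0$ without increasing $U$. So $U$ drops by less than $\Delta$ along the arc. Some point $z$ of the arc therefore has
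$$\|\nabla U(z)\|\le\Delta/r\le\varepsilon\eta/8 .$$
Step 2, with radius $3r$, gives a nearby $\theta'$ with
$$E_{\rm cr}(\theta')\le m(r)+7\Delta\le m(2r)+d(2r)=E+\alpha .$$

4) *The algorithm.* Put
$$S=2R/\eta,\qquad\delta=\alpha\eta^2/(32S^2),\qquad M=S^2/\delta,$$
and let $k$ be the least even integer with $k\ge(M/\delta)^2$.

Form a graph whose vertices are the averages of $k$ vectors from $\{\pm Mv^e\}$ that have norm at most $2S$. One vertex is $0$. Join two vertices if their distance is at most $3\delta$. Call a vertex $y$ *terminal* if one of the following holds:

- (i) $|\theta_e^*+y_e|\ge\pi-2\delta$ for some line;
- (ii) $\|y\|\ge\eta$ and $\|\nabla U(y)\|\le\delta/\eta$;
- (iii) $\|y\|\ge R$.

By a bottleneck path search, compute the least value $E_*$ such that a graph path from $0$ to a terminal has $U\le E_*$ at all its vertices. Return
$$\widehat E=\max\{E_*-3\alpha,\ \eta^2/4\}.$$
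The graph has at most $(2l)^k$ vertices, and $k$ is polynomially bounded in $1/(\varepsilon\eta)$. This gives the running time.

5) *Proof of (a).* Take a path from $0$ to $Z$ with $U\le E_{\rm cr}+\alpha\le5/\eta$. Stop it when it first meets $Z$ or reaches norm $S$.

For $x$ on this path, let $\bar x$ be its nearest point in the convex set $M\mathcal C$, and put $z=x-\bar x$. Then $\langle z,y-\bar x\rangle\le0$ for all $y\in M\mathcal C$. Taking $y=0$ shows that $\|\bar x\|$ and $\|z\|$ are at most $\|x\|$. Taking $y=\pm Mv^e$ shows that
$$M|z_e|\le\langle z,\bar x\rangle\le S^2 ,$$
so $|z_e|\le\delta$ for every line.

By Lemma 3 there is a vertex $y$ within $\delta$ of $\bar x$. It satisfies $|x_e-y_e|\le2\delta$ for all $e$, and $\|y\|\le\|x\|+\delta$. Applying (13) along the segment from $x$ to $y$ gives
$$|H(y)-H(x)|\le\frac{(2S)^2}{2\eta}\cdot2\delta\le\alpha.\tag{16}$$
Also $\frac12\|y\|^2\le\frac12\|x\|^2+\alpha$. Hence $U(y)\le U(x)+2\alpha\le E_{\rm cr}+3\alpha$.

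The projection is continuous. Sampling the path finely enough therefore produces a graph path that starts at $0$. We check that its last vertex $y$ is terminal, according to the type of the endpoint $x$.

- If $x$ is a slip point, then (i) holds.
- If $x$ is a nonzero critical point, then $x=\nabla H(x)\in M\mathcal C$ by (13). So $\|y-x\|\le\delta$, and (ii) holds.
- If $\|x\|=S$, then (16) gives $\|y\|^2\ge\eta H(y)\ge\eta S^2/2-6\ge R^2$. So (iii) holds.

Thus $E_*\le E_{\rm cr}+3\alpha$. Together with (14), this proves (a).

6) *Proof of (b).* Join the vertices of an optimal graph path by segments. On the resulting path, $U\le E_*+3\delta\cdot2S/\eta\le E_*+\alpha$. Let $y$ be its terminal vertex. In each case we find a nearby $\theta'$ with $E_{\rm cr}(\theta')\le E_*+2\alpha$.

- In case (i), $y_e$ has the sign of $\theta_e^*+y_e$, and $|y_e|\ge\eta-2\delta\ge\eta/2$. So $(1+4\delta/\eta)y$ is a slip point. The segment leading to it has length at most $8\delta S/\eta$, and $\|\nabla U\|\le4S/\eta$ on it. This adds at most $\alpha$ to the energy, so $\theta'=\theta^*$ works.
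- In case (ii), apply (15) with $r=2S$, noting that $\delta/\eta\le\varepsilon\eta/8$ and $4S\delta/\eta\le\alpha$.
- In case (iii), apply Step 3 with $E=E_*+\alpha$. Its hypothesis holds because $E+\alpha\le E_{\rm cr}+5\alpha\le7/\eta$.

Finally,
$$E_*+2\alpha\le\widehat E+5\alpha=\widehat E+\varepsilon\eta^2/4\le(1+\varepsilon)\widehat E .$$
∎
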